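# Distributed Time-Varying Resource Allocation for High-Order Agents With Smooth Strongly Convex Costs: Exact Tracking Over Ideal Links and Optimal-Order Error Under Small Delays

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article studies time-varying resource allocation for $n$th-order integrator agents on a fixed strongly connected directed graph. The costs are strongly convex and need not be quadratic. Their gradients and the resources have $n$ derivatives, bounded uniformly in time on bounded sets. We construct one distributed algorithm with two guarantees. Over ideal links, it tracks the optimum exactly after a finite time. If delays, sampling, or packet losses make messages up to $\tau$ old, with $\tau$ below a fixed threshold, its error is $O(\tau^n)$ after a finite time. The algorithm does not know $\tau$, and the inputs are bounded independently of the initial states. The agents need a common clock, their out-degrees, and gains chosen from bounds on the data and the graph. We also prove that no deterministic causal algorithm improves on the order $\tau^n$ in the worst case.**

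***Index Terms*—Communication delays, directed graphs, distributed time-varying resource allocation, high-order systems.**

## I. Introduction

Resource allocation asks a group of agents to divide a supply so that the sum of their private costs is least. In applications such as economic dispatch, the supply and the costs change continually. The optimum is then a trajectory, which the agents must find and follow using their own data and their neighbors' messages.

Several continuous-time algorithms follow this trajectory with zero error. For single integrators, identical Hessians are treated in [2] and nonidentical diagonal Hessians in [3]. Fixed-time algorithms that admit nonquadratic costs appear in [4] and [5], and [5] also handles local bounds. The method in [6] keeps coupled constraints satisfied and converges to an adjustable neighborhood of the optimum. For integrators of any order $n$, Ding, Ren, and Meng [1] prove asymptotic tracking under quadratic costs and an undirected graph, with gains that depend on the initial states. They examine nonquadratic costs by simulation only.

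Exactness in these designs rests on agents knowing their neighbors' current values. Real messages are late, intermittent, and rounded. Under sampling, [1, Remark 6] reports an error proportional to the period. Section V-B shows that an arbitrarily small bias in the messages can leave a fixed error. This raises the question of how accurate an exact algorithm can remain when the links are imperfect.

We determine the best order of accuracy. Theorem 1 gives one algorithm, for smooth strongly convex costs on any fixed strongly connected digraph, whose error is eventually at most $K\tau^n$ for every sufficiently small message age $\tau\ge0$. Theorem 2 gives a matching lower bound for deterministic algorithms that have no preview of the data.

*Comparison With Related Works:* At $\tau=0$, Theorem 1 strengthens the tracking guarantee of [1, Theorems 1 and 2]. The costs may be nonquadratic, the graph may be directed and unbalanced, convergence takes finite time, and the gains do not depend on the agents' initial states. The main contribution is the bound for $\tau>0$, obtained with the same gains. The price is a virtual state and a message of $2nd+1$ numbers per agent, where $d$ is the decision dimension, together with time stamps. We do not treat the local constraints of [5] or the transient feasibility of [6].

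For the special case of average tracking, high-order sliding-mode protocols are exact on undirected graphs [7], [8], and a bounded error is obtained on unbalanced digraphs in [9]. In discrete time, higher order accuracy is known for average tracking [10], decentralized prediction-correction [11], and centralized extrapolation [12], [13]. Those schemes run on a sampling grid and are not exact for general data. We know of no published resource allocation algorithm that is exact over ideal links and has error $O(\tau^n)$, for general $n$, under asynchronous delays.

The design borrows several ideas. Weighted homogeneity, its connection with accuracy, and the local tracking controller are due to Levant [14], [15]. The corrections follow surplus consensus and dual gradient tracking [16], [17], with transfers stored as running sums [18]. The scale variable is related to zooming quantizers [19] and dynamic max-consensus [20]. The new step is to let the agents agree approximately on a homogeneous norm of the network residual and divide their corrections by it.

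## II. Preliminaries

### A. Notation

The Euclidean norm is $\|\cdot\|$, the all-ones vector is $\mathbf 1$, and $\otimes$ is the Kronecker product. We write $x^{(k)}$ for a time derivative and $x^{[k]}$ for a variable that estimates one. Dropping the agent index means stacking over agents, and $N\times N$ matrices act blockwise on stacked vectors. Unless stated otherwise, $k\in\{0,\dots,n-1\}$. We set $0^0=1$. The one-sided directional derivative of a norm $V$ is $V'(y;z)$. It is sublinear in $z$ and at most $V(z)$.

### B. Nonsmooth Analysis

Solutions are absolutely continuous functions that satisfy the equations almost everywhere, with $\operatorname{sgn}(0)$ read as $[-1,1]$ and a discontinuous feedback $\Psi$ read as its Filippov set $\mathcal K[\Psi]$ [21]. The right-hand sides below are locally bounded, measurable in time, and upper semicontinuous in the state history, with compact convex values. The usual compactness argument therefore gives local solutions. Our results hold for every maximal solution.

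*Lemma 1:* Let $W$ be the maximum of finitely many continuous functions $W_j$, and let $b\in\mathbb R$ and $\nu>0$. Suppose that whenever $W(t)>b$, the functions attaining the maximum are Lipschitz near $t$, and that they satisfy $\dot W_j\le-\nu$ at almost all such times. Then $W(t)\le\max\{W(t_0)-\nu(t-t_0),\,b\}$ for $t\ge t_0$.

*Proof:* On the open set $\{W>b\}$, the function $W$ is locally Lipschitz, and almost everywhere its derivative is that of a maximizing $W_j$. Integrate over each component of this set. ∎

*Lemma 2 ([14], [15]):* For each $n$ there are a bounded Borel function $\Psi:\mathbb R^n\to\mathbb R$ and a constant $C_\Psi$ with the following property. If $h\ge0$ and the measurable signals $\nu_k$ satisfy $|\nu_k|\le h^{n-k}$, then every solution of
$$\sigma^{(n)}\in[-1,1]-\mathcal K[\Psi]\big(\sigma+\nu_0,\dots,\sigma^{(n-1)}+\nu_{n-1}\big)$$
satisfies $|\sigma^{(k)}|\le C_\Psi h^{n-k}$ for all $k$ after a finite time.

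### C. Graph Theory

The network is a digraph on $\{1,\dots,N\}$, $N\ge2$. Agent $i$ receives from the set $\mathcal N_i$ and knows its out-degree $o_i$.

*Assumption 1:* The digraph is strongly connected.

Define
$$(L_{\rm in}x)_i=\sum_{j\in\mathcal N_i}(x_i-x_j),\qquad (L_{\rm out}x)_i=o_ix_i-\sum_{j\in\mathcal N_i}x_j .$$
Then $L_{\rm in}\mathbf 1=0$ and $\mathbf 1^\top L_{\rm out}=0$. By the Perron–Frobenius theorem, zero is a simple eigenvalue of each matrix and the other eigenvalues have positive real parts. There are also positive vectors $\omega,\pi$, each with entries summing to one, such that $\omega^\top L_{\rm in}=0$ and $L_{\rm out}\pi=0$.

## III. Problem Statement

As in [1], the agents obey
$$q_i^{(n)}=u_i,\qquad q_i\in\mathbb R^d, \tag{1}$$
and must follow
$$q^\star(t)=\arg\min_q\Big\{\sum_i f_i(q_i,t):\ \sum_iq_i=\sum_ic_i(t)\Big\}. \tag{2}$$
At time $t$, agent $i$ knows its own state, and $f_i(\cdot,t)$ and $c_i(t)$ with their derivatives. Future data are unknown.

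*Assumption 2:* Each $f_i(\cdot,t)$ is $C^2$, with $\nabla^2f_i\succeq\underline mI$ for a constant $\underline m>0$.

*Assumption 3:* Each $c_i$ is $n$ times differentiable, with $\|c_i^{(k)}\|\le\bar c$ for $0\le k\le n$.

*Assumption 4:* Each $\nabla f_i$ is $n$ times differentiable in $(q_i,t)$. For every $R$, its derivatives of orders $0,\dots,n$ are bounded on $\{\|q_i\|\le R,\ t\ge0\}$.

*Remark 1:* Assumptions 1–4 of [1] imply these assumptions. Here the gradients need not be affine or globally Lipschitz.

The agents share a clock and stamp their messages. Each entry of a message is assigned an order $k$.

*Definition 1:* The links are *$\tau$-accurate from time $t_0$* if the following holds for all $t\ge t_0$, all $i$, and all $j\in\mathcal N_i$. Agent $i$ holds a message sent by $j$ at a known time $t_{ij}(t)\in[t-\tau,t]$, in which each entry of order $k$ has an error of norm at most $\tau^{n-k}$. The stamps and errors are otherwise arbitrary measurable functions of time.

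*Example 1:* Suppose each link delivers at least one error-free packet in every interval of length $h_1$, with transit time at most $h_2$. Then the links are $(h_1+h_2)$-accurate from time $h_1+h_2$. They need not be synchronized or ever be active together. Ideal links correspond to $\tau=0$.

## IV. Resource Allocation for Networked High-Order Agents

We first bound the distance to the optimum by residuals. We then design a correction law, build the distributed algorithm from it, and prove the lower bound.

The solution of (2) is characterized by
$$\nabla f_i(q_i^\star,t)+\mu^\star=0\quad\forall i,\qquad \sum_i(q_i^\star-c_i)=0. \tag{3}$$
Agent $i$ will hold estimates $p_i^{[k]}$ of $q_i^{\star(k)}$. Set $p_i^{[n]}=0$ and define the local functions
$$\mu_i^{[0]}=-\nabla f_i(p_i^{[0]},t),\qquad \mu_i^{[k+1]}=\frac{\partial\mu_i^{[k]}}{\partial t}+\sum_{l\le k}\frac{\partial\mu_i^{[k]}}{\partial p_i^{[l]}}\,p_i^{[l+1]} . \tag{4}$$
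Let $H_i=\nabla^2f_i(p_i^{[0]},t)$. By induction, $\mu_i^{[k]}$ depends only on $p_i^{[0]},\dots,p_i^{[k]},t$, and $\partial\mu_i^{[k]}/\partial p_i^{[k]}=-H_i$. On bounded sets of estimates, uniformly in $t$, each $\mu_i^{[k]}$ with $k<n$ is bounded with bounded first derivatives, and $\mu_i^{[n]}$ is bounded. Put
$$e^{[k]}=-L_{\rm in}\mu^{[k]},\qquad M^{[k]}=\sum_i\big(p_i^{[k]}-c_i^{(k)}\big).$$

*Lemma 3:* Under Assumptions 1–4, the functions $q^{\star(k)}$ exist and are bounded and Lipschitz. For every $B$ there is $C_B$ such that, if $\|e^{[k]}\|+\|M^{[k]}\|\le B$ for all $k$, then
$$\|p^{[k]}-q^{\star(k)}(t)\|\le C_B\sum_{l\le k}\big(\|e^{[l]}\|+\|M^{[l]}\|\big). \tag{5}$$

*Proof:* Fix $t$ and the estimates of order below $k$. As a function of $z=p^{[k]}$, the map $-\mu^{[k]}$ is strongly monotone with modulus $\underline m$. If $\sum_iz_i=\sum_iz_i'$, then $z-z'$ is orthogonal to $\ker L_{\rm in}$. Hence, with $C$ depending only on $\underline m$ and the graph,
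$$\|z-z'\|\le C\big\|L_{\rm in}\big(\mu^{[k]}(z)-\mu^{[k]}(z')\big)\big\|. \tag{6}$$

For $n\ge2$, the implicit function theorem applied to (3) gives $q^\star\in C^{n-1}$. By (3) and its derivatives, all $e^{[k]}$ and $M^{[k]}$ vanish when the estimates equal the $q^{\star(k)}$. Apply (6) with these lower estimates, $z=q^{\star(k)}$, and $z'=c^{(k)}$. Induction on $k$ shows that each $q^{\star(k)}$ is bounded.

For (5), suppose the claim holds below $k$, so the lower estimates are bounded. Apply (6) with $z=p^{[k]}$ and $z'=q^{\star(k)}+\mathbf 1\otimes M^{[k]}/N$. We have $L_{\rm in}\mu^{[k]}(z)=-e^{[k]}$. Since $\mu^{[k]}$ is Lipschitz on bounded sets, $\|L_{\rm in}\mu^{[k]}(z')\|$ is at most a constant times $\|M^{[k]}\|+\sum_{l<k}\|p^{[l]}-q^{\star(l)}\|$. This proves (5).

Finally, apply (5) at time $t'$ to the estimates $q^{\star(k)}(t)$, where $|t-t'|\le1$. Their residuals are $O(|t-t'|)$, which gives the Lipschitz property. ∎

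### A. Correction Law

Let
$$\mathcal Y=\Big\{y=(e,s)\in\mathbb R^{Nd}\times\mathbb R^{Nd}:\ \sum_i\omega_ie_i=0\Big\},$$
and write $y_i=(e_i,s_i)$. Here $e$ represents disagreement in the multipliers and $s$ represents surplus. For $\varepsilon>0$ and $H=\operatorname{diag}\{H_1,\dots,H_N\}$, define a linear map from $\mathbb R^{2Nd}$ into $\mathcal Y$ by
$$J_H(e,s)=\big(L_{\rm in}(e+\varepsilon s),\ H^{-1}(e+\varepsilon s)+L_{\rm out}s\big).$$
The next result gives one norm that decays along $\dot y=-J_Hy$ for all admissible Hessians.

*Proposition 1:* Under Assumption 1, there is $C_0\ge1$, depending only on the graph, $d$, and $\underline m$, with the following property. For every $\bar H\ge\underline m$, there are $\varepsilon,\lambda>0$ and a norm $V$ on $\mathcal Y$ such that
$$\|e\|+\Big\|\sum_is_i\Big\|\le C_0V(y),\qquad V(y)\le C_0\max_i\|y_i\|, \tag{7}$$
$$V'(y;-J_Hy)\le-\lambda V(y) \tag{8}$$
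whenever the $H_i$ are symmetric and $\underline mI\preceq H_i\preceq\bar HI$.

*Proof:* Let $\varepsilon\le1$ and set
$$g=e+\varepsilon s,\quad M=\sum_is_i,\quad \tilde g=(I-\mathbf 1\omega^\top)g,\quad \tilde s=(I-\pi\mathbf 1^\top)s .$$
Since $\sum_i\omega_ie_i=0$,
$$g=\tilde g+\varepsilon\mathbf 1\otimes\Big(\omega^\top\pi\,M+\sum_i\omega_i\tilde s_i\Big). \tag{9}$$
Along $\dot y=-J_Hy$ we have $\dot s=-L_{\rm out}\tilde s-H^{-1}g$, and
$$\dot{\tilde g}=-L_{\rm in}\tilde g+\varepsilon(I-\mathbf 1\omega^\top)\dot s,\quad \dot{\tilde s}=-L_{\rm out}\tilde s-(I-\pi\mathbf 1^\top)H^{-1}g,\quad \dot M=-\sum_iH_i^{-1}g_i .$$

The matrices $-L_{\rm in}$ and $-L_{\rm out}$ are Hurwitz on their ranges, which contain $\tilde g$ and $\tilde s$, respectively. Choose quadratic Lyapunov norms on these ranges with a common decay rate $\lambda_0>0$. Let $X$ and $S$ be these norms of $\tilde g$ and $\tilde s$, and let $Z=\|M\|$. By (9), the directional derivatives satisfy
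$$\begin{aligned}
X'&\le-\lambda_0X+C\varepsilon(X+S+\varepsilon Z),\\
S'&\le-\lambda_0S+C(X+\varepsilon S+\varepsilon Z),\\
Z'&\le-\varepsilon(\omega^\top\pi/\bar H)Z+C(X+\varepsilon S),
\end{aligned}$$
where $C>0$ is independent of $\varepsilon$ and $\bar H$.

Take $V=(2C/\lambda_0)X+\sqrt\varepsilon S+Z$. In the resulting bound on $V'$, the coefficients of $X$, $S$, and $Z$ are
$$-C+O(\sqrt\varepsilon),\qquad-\lambda_0\sqrt\varepsilon+O(\varepsilon),\qquad-\varepsilon\,\omega^\top\pi/\bar H+O(\varepsilon^{3/2}).$$
All three are negative for small $\varepsilon$, which proves (8). The identities $s=\tilde s+\pi\otimes M$ and $e=\tilde g-\varepsilon(I-\mathbf 1\omega^\top)s$ show that $V$ is a norm. Together with $\varepsilon\le\sqrt\varepsilon\le1$, they give (7) with $C_0$ independent of $\varepsilon$ and $\bar H$. ∎

### B. Distributed Algorithm

Besides $p_i^{[k]}$, agent $i$ stores transfer variables $v_i^{[k]}\in\mathbb R^d$ and a scalar scale $\rho_i$. Set $v_i^{[n]}=0$. The agent broadcasts $\mu_i^{[k]}$ and $v_i^{[k]}$, which have order $k$, and $\rho_i$, which has order $n-1$. Until a first message arrives, the receiver uses zeros.

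Agent $i$ holds the received scale of agent $j$ as $\hat\rho_{ij}$. It extrapolates the other received entries by
$$\hat\mu_{ij}^{[k]}(t)=\sum_{l=k}^{n-1}\frac{(t-t_{ij})^{l-k}}{(l-k)!}\,\mu_{j,\rm received}^{[l]},$$
and defines $\hat v_{ij}^{[k]}$ in the same way. It then forms $\hat y_i^{[k]}=(\hat e_i^{[k]},\hat s_i^{[k]})$, where
$$\hat e_i^{[k]}=\sum_{j\in\mathcal N_i}\big(\hat\mu_{ij}^{[k]}-\mu_i^{[k]}\big),\qquad \hat s_i^{[k]}=p_i^{[k]}-c_i^{(k)}-o_iv_i^{[k]}+\sum_{j\in\mathcal N_i}\hat v_{ij}^{[k]},$$
and sets $\hat r_i=\max_k\|\hat y_i^{[k]}\|^{1/(n-k)}$. The virtual system is
$$\dot p_i^{[k]}=p_i^{[k+1]}-H_i^{-1}\big(\alpha_i^{[k]}+\varepsilon\beta_i^{[k]}\big),\qquad \dot v_i^{[k]}=v_i^{[k+1]}+\beta_i^{[k]}, \tag{10a}$$
$$w_i^{[k]}=\big(\alpha_i^{[k]},\beta_i^{[k]}\big)=\gamma^{k+1}\,\Pi_{i,k}\big(\hat y_i^{[k]}/\rho_i\big), \tag{10b}$$
$$\dot\rho_i=\kappa\operatorname{sgn}\Big(\max\Big\{\hat r_i,\ \theta\max_{j\in\mathcal N_i}\hat\rho_{ij}\Big\}-\rho_i\Big). \tag{10c}$$
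Here $\Pi_{i,k}$ is the projection onto the ball of radius $4^n\rho_i^{n-k-1}$ about the origin. At $\rho_i=0$ its value may be any point of that ball. The initial values are $p_i^{[k]}=v_i^{[k]}=0$ and $\rho_i=\rho_0>0$. Since $\hat r_i\ge0$, (10c) keeps $\rho_i$ nonnegative.

The control input, with $\Psi$ from Lemma 2 applied to each coordinate, is
$$u_i=-\Lambda\Psi\Big(\frac{q_i-p_i^{[0]}}{\Lambda},\dots,\frac{q_i^{(n-1)}-p_i^{[n-1]}}{\Lambda}\Big). \tag{11}$$

For the analysis, define the true residuals for $0\le k\le n$ by
$$s^{[k]}=p^{[k]}-c^{(k)}-L_{\rm out}v^{[k]},\qquad y^{[k]}=(e^{[k]},s^{[k]})\in\mathcal Y .$$
Let $r_i=\max_{k<n}\|y_i^{[k]}\|^{1/(n-k)}$, $r=\max_ir_i$, and $\bar\rho=\max_i\rho_i$. The identity $\sum_is_i^{[k]}=M^{[k]}$ holds whatever the messages are, so link errors cannot accumulate in the resource balance.

Equation (10c) makes the scales nearly equal and comparable to $r$. The corrections then have gain of order $1/r$, so $r$ falls at a constant speed until it is of order $\tau$.

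*1) Selection of the Parameters:* None of the following choices involves $\tau$ or the initial states of (1).

1. Take $\rho_0\ge r(0)+1$.
2. By Lemma 3, the estimates with $\|e^{[k]}\|+\|M^{[k]}\|\le C_0(2C_0\rho_0)^n$ for all $k$ lie in a bounded set, uniformly in $t$. Let $\bar H$ bound the Hessians on this set, and take $\varepsilon,\lambda,V$ from Proposition 1. Fix $a\in(0,\frac12]$ such that $V(y)\ge2a\max_i\|y_i\|$ on $\mathcal Y$.
3. Let $C_*\ge1$ be the constant in (17) and (19) below, which is determined by the choices already made. Take
$$\eta=\min\Big\{\frac14,\frac{\lambda a^n}{4C_*}\Big\},\quad \theta=1-\frac\eta N,\quad \gamma\ge\max\Big\{C_*,\frac{4C_*}{\lambda a^n}\Big\},\quad \kappa=\gamma^{n+1}.$$
4. Take $\Lambda>0$ no smaller than the Lipschitz constant of any coordinate of $q^{\star(n-1)}$.

*2) Convergence Analysis:*

*Theorem 1:* Suppose that Assumptions 1–4 hold and the parameters are chosen as above. There are $\tau_0\in(0,1]$ and $K$, depending only on the parameters, $n$, $d$, the graph, and the bounds in Assumptions 2–4, with the following property. Let $0\le\tau\le\tau_0$, and let the links be $\tau$-accurate from time $\tau$. Then, for any initial states of (1), every solution of (1), (10), and (11) exists for all $t\ge0$, satisfies $\|u_i\|_\infty\le\Lambda\sup|\Psi|$, and has a finite time $T$ such that
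$$\|q_i^{(k)}(t)-q_i^{\star(k)}(t)\|\le K\tau^{n-k}\qquad\text{for all } i,\ 0\le k<n,\ t\ge T. \tag{12}$$
In particular, over ideal links, $q_i(t)=q_i^\star(t)$ for all $t\ge T$.

*Proof:* Define
$$\delta=\max_kV(y^{[k]})^{1/(n-k)},\qquad \Phi=\max\{\delta,\ a\bar\rho\}.$$
Then $2ar\le\delta\le C_0r$ and $\Phi(0)\le C_0\rho_0$. We work on the maximal interval $[0,t^\dagger)$ on which the virtual solution exists and $\Phi<2C_0\rho_0$. On this interval $\bar\rho$ is bounded. By (7) and the second choice above, the estimates $p^{[k]}$ are bounded and $H_i\preceq\bar HI$.

Constants denoted by $C$ are independent of $\eta,\theta,\gamma,\kappa,\tau$, and $C_*$ is one of them. The constants $K_0,K_1,K_2$ may depend on all parameters, but not on $\tau$. The proof has four steps.

*Step 1: Residual dynamics and link errors.* By (4) and (10a),
$$\dot\mu_i^{[k]}=\mu_i^{[k+1]}+\alpha_i^{[k]}+\varepsilon\beta_i^{[k]}-\sum_{l<k}\frac{\partial\mu_i^{[k]}}{\partial p_i^{[l]}}H_i^{-1}\big(\alpha_i^{[l]}+\varepsilon\beta_i^{[l]}\big).$$
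Thus $\dot y^{[k]}+J_Hw^{[k]}$ has norm at most $\|y^{[k+1]}\|+C\sum_{l<k}\|w^{[l]}\|$. Using (10b) and the boundedness of $y^{[n]}$ and $\bar\rho$, we obtain
$$\begin{gathered}\dot y^{[k]}=-J_Hw^{[k]}+\xi^{[k]},\qquad \|w^{[k]}\|\le C\gamma^{k+1}\bar\rho^{\,n-k-1},\\ \|\xi^{[k]}\|\le C\big(r^{n-k-1}+\gamma^k\bar\rho^{\,n-k-1}\big).\end{gathered} \tag{13}$$
These bounds and $|\dot\rho_i|\le\kappa$ hold for arbitrary messages. For small enough $\tau_0$, it follows that $r_i\le\rho_0$ and $|\rho_i-\rho_0|\le\rho_0/2$ on $[0,\tau]$. In particular, $r_i\le2\rho_i$ and $\Phi\le C_0\rho_0$ there.

Now let $t\ge\tau$, and let $x^{[l]}$ stand for $\mu_j^{[l]}$ or $v_j^{[l]}$. Write $\dot x^{[l]}=x^{[l+1]}+\zeta_l$ for $l<n-1$, and $\dot x^{[n-1]}=\zeta_{n-1}$. Then $\|\zeta_l\|\le C\gamma^n\bar\rho^{\,n-l-1}$. For an error-free message, the extrapolation error of order $k$ is
$$\sum_{l\ge k}\int_{t_{ij}}^t\frac{(t-t')^{l-k}}{(l-k)!}\,\zeta_l(t')\,\mathrm dt'.$$
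In these integrals $\bar\rho(t')\le\bar\rho(t)+\kappa\tau$. Errors in the message add at most $n\tau^{n-k}$. Therefore
$$\|\hat y_i^{[k]}-y_i^{[k]}\|\le K_0\tau(\bar\rho+\tau)^{n-k-1},\qquad|\hat\rho_{ij}-\rho_j|\le2\kappa\tau . \tag{14}$$

*Step 2: The scales nearly agree and dominate the residuals.* Let $j\in\mathcal N_i$. On $[0,\tau]$ we have $\theta\rho_j-\rho_i\le2\kappa\tau$. If this difference later exceeds $2\kappa\tau$, then $\theta\hat\rho_{ij}>\rho_i$ by (14). In that case $\dot\rho_i=\kappa$, and the difference has derivative at most $-(1-\theta)\kappa$. Lemma 1 gives $\rho_i\ge\theta\rho_j-2\kappa\tau$ throughout. Following a path from an agent of largest scale, and using $\theta^N\ge1-\eta$, we get
$$\rho_i\ge(1-\eta)\bar\rho-2N\kappa\tau\qquad\forall i. \tag{15}$$

Let $K_1=\max\{4N\kappa,\,2^{n+1}K_0\}$. We claim that
$$Y:=\max_{i,k}\big(\|y_i^{[k]}\|^{1/(n-k)}-2\rho_i\big)\le K_1\tau. \tag{16}$$
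This holds on $[0,\tau]$. Suppose $Y>K_1\tau$ at a later time, let $(i,k)$ attain the maximum, and put $z=2\rho_i+Y>0$. Then $\|y_i^{[k]}\|=z^{n-k}$ and $\tau\le z/K_1$. By (15), $\bar\rho\le2\rho_i+4N\kappa\tau\le z$, and so $r\le Y+2\bar\rho\le3z$.

By (14), $\|\hat y_i^{[k]}\|\ge\frac34z^{n-k}$. Hence $\hat r_i\ge\frac34z>\rho_i$ and $\dot\rho_i=\kappa$. Also, (13) gives $\|\dot y_i^{[k]}\|\le C\gamma^nz^{n-k-1}$. Consequently,
$$\frac{\mathrm d}{\mathrm dt}\big(\|y_i^{[k]}\|^{1/(n-k)}-2\rho_i\big)\le C_*\gamma^n-2\kappa\le-\kappa. \tag{17}$$
Lemma 1 proves (16).

*Step 3: $\Phi$ decreases until it is of order $\tau$.* By (16), $\Phi\le C_0(2\bar\rho+K_1\tau)$. For large $K_2$, the inequality $\Phi>K_2\tau$ therefore forces $\bar\rho>0$ and makes $\tau/\bar\rho$ as small as we wish. By (14)–(16), we can fix $K_2$ so that $t\ge\tau$ and $\Phi>K_2\tau$ imply, for all $i$, $k$, and $j\in\mathcal N_i$,
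$$\rho_i\ge(1-2\eta)\bar\rho,\quad r_i\le3\rho_i,\quad\|\hat y_i^{[k]}-y_i^{[k]}\|\le\eta\bar\rho^{\,n-k},\quad\theta\hat\rho_{ij}<\bar\rho. \tag{18}$$
At such a time, two kinds of function can attain the maximum that defines $\Phi$.

First, suppose $\Phi=a\rho_i$. Then $\rho_i=\bar\rho$, and $2ar\le\delta\le\Phi$ gives $r\le\bar\rho/2$. By (18), $\|\hat y_i^{[k]}\|\le\frac34\bar\rho^{\,n-k}$ for all $k$, so $\hat r_i<\rho_i$. The last inequality in (18) now gives $\dot\rho_i=-\kappa$. This function decreases at rate $a\kappa$.

Second, suppose $\Phi=V(y^{[k]})^{1/(n-k)}$. Then $a\bar\rho\le\Phi\le3C_0\bar\rho$. Since $\bar\rho\le2\rho_i$, (18) gives
$$\|\hat y_i^{[k]}\|\le\big(3^{n-k}+2^{n-k}/4\big)\rho_i^{n-k}\le4^n\rho_i^{n-k}\qquad\forall i.$$
The projections in (10b) are thus inactive. By (18) again,
$$\big\|w^{[k]}-\gamma^{k+1}y^{[k]}/\bar\rho\big\|\le C\eta\gamma^{k+1}\bar\rho^{\,n-k-1}.$$
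Insert this into (13), and use (8), the sublinearity of $V'$, and $V(y^{[k]})\ge a^n\bar\rho^{\,n-k}$. This yields
$$\frac{\mathrm d}{\mathrm dt}V(y^{[k]})\le-\Big(\lambda a^n-C_*\eta-\frac{C_*}{\gamma}\Big)\gamma^{k+1}\bar\rho^{\,n-k-1}\le-\frac{\lambda a^n}{2}\gamma\bar\rho^{\,n-k-1}. \tag{19}$$
Dividing by $(n-k)\Phi^{n-k-1}$ shows that this function decreases at rate at least $\lambda a^n\gamma/(2n(3C_0)^n)$.

Let $\nu>0$ be the smaller of the two rates. Lemma 1 gives
$$\Phi(t)\le\max\{C_0\rho_0-\nu(t-\tau),\ K_2\tau\},\qquad \tau\le t<t^\dagger. \tag{20}$$

*Step 4: Conclusion.* Reduce $\tau_0$ so that $K_2\tau_0\le C_0\rho_0$. Then $\Phi\le C_0\rho_0$ on $[0,t^\dagger)$. The variables $v^{[k]}$ form integrator chains with bounded inputs and cannot escape in finite time. Hence $t^\dagger=\infty$. The physical states also exist for all time, because (11) is bounded as stated.

By (20), $V(y^{[k]})\le(K_2\tau)^{n-k}$ for $t\ge\tau+C_0\rho_0/\nu$. From that time on, (7) and Lemma 3 give $\|p^{[k]}-q^{\star(k)}\|=O(\tau^{n-k})$. Each coordinate of $(q_i-q_i^\star)/\Lambda$ then satisfies the inclusion in Lemma 2, with $h$ a constant multiple of $\tau$. That lemma proves (12). ∎

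The algorithm also benefits from any later improvement of the links, without retuning.

*Corollary 1:* In Theorem 1, suppose the links are $\tau'$-accurate from some later time, where $\tau'\le\tau$. Then (12) holds with $\tau'$ in place of $\tau$ after a finite time. If this is the case for every $\tau'\in(0,\tau]$, then $q_i(t)-q_i^\star(t)\to0$.

*Proof:* The bound $\Phi\le C_0\rho_0$ holds for all time, so (14) eventually holds with $\tau'$. The three applications of Lemma 1 in Steps 2 and 3 have strictly positive rates. After finite times they give, in turn, (15) with $\tau'$, (16) with $\tau'$, and $\Phi\le K_2\tau'$. Step 4 then applies. ∎

*Remark 2:* The running sums $v^{[k]}$ may drift along $\ker L_{\rm out}$, which affects neither the bounds on the residuals nor those on the inputs. To exclude drift, let agent 1 keep $v_1^{[k]}\equiv0$. This replaces the first column of $L_{\rm out}$ by zero and $\pi$ by the first unit vector. The submatrix indexed by the other agents is a nonsingular M-matrix, and $\omega^\top\pi>0$ still holds. The proofs are therefore unchanged, and all virtual states are bounded.

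*Remark 3:* If Assumptions 3 and 4 hold for some $n'>n$, regard $u_i^{(n'-n)}$ as the input and use $n'$ in Definition 1 and the algorithm. Theorem 1 then gives continuous inputs and an error of order $\tau^{n'}$.

### C. Optimality of the Order

Call an algorithm *causal* if each agent's input and messages at time $t$ are determined by its initial state, its own data up to $t$, and the messages it has received by $t$. We place no limit on gains, inputs, memory, or message size.

*Theorem 2:* There is $b_n>0$, depending only on $n$, with the following property. Let $0<\tau\le1$ and $\bar c>0$, and fix an agent $i$ and a link schedule. Suppose there are arbitrarily large times $t_m$ such that no message sent after $t_m$ reaches agent $i$ before $t_m+\tau$. Then, for every deterministic causal algorithm, there are resources satisfying Assumption 3 such that, with $f_j=\frac12\|q_j\|^2$ for all $j$,
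$$\limsup_{t\to\infty}\|q_i^{(k)}(t)-q_i^{\star(k)}(t)\|\ge b_n\bar c\,\tau^{n-k},\qquad 0\le k<n .$$

*Proof:* It suffices to vary one coordinate, so let $d=1$. For these costs, $q_i^\star=\frac1N\sum_jc_j$. Pass to a subsequence with $t_{m+1}\ge t_m+2\tau$.

Let $\phi(x)$ be a positive multiple of $e^x$ times a smooth cutoff that vanishes outside $(0,2)$ and equals one near $x=1$. Choose the multiple so that $|\phi^{(k)}|\le1$ for $k\le n$. All derivatives of $\phi$ at $1$ equal $\phi(1)>0$. Set $c_i=0$ and
$$c_j(t)=\bar c\,\tau^n\sum_m\varsigma_m\,\phi\Big(\frac{t-t_m}{\tau}\Big),\qquad j\ne i,$$
with signs $\varsigma_m\in\{-1,1\}$. Assumption 3 holds for every choice of signs, and
$$q_i^{\star(k)}(t_m+\tau)=\varsigma_m\frac{N-1}{N}\,\bar c\,\phi(1)\,\tau^{n-k}.$$

By causality and continuity, the state of agent $i$ at $t_m+\tau$ depends only on $\varsigma_1,\dots,\varsigma_{m-1}$. We may therefore choose the signs successively so that $\varsigma_mq_i^{(k)}(t_m+\tau)\le0$ for $k=m\bmod n$. The claim follows with $b_n=\phi(1)/2$. ∎

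The hypothesis holds for a constant delay $\tau$ and for broadcasts with period $\tau$. Both give $\tau$-accurate links, so every exponent in (12) is optimal.

*Remark 4:* Consider error-free, instantaneous broadcasts at prescribed times $0=t_0<t_1<\cdots$ tending to infinity, with gaps at most $\tau_0$. Asymptotically exact tracking of all admissible data is then possible if and only if the gaps tend to zero. Corollary 1 gives sufficiency, and Theorem 2 gives necessity for deterministic causal algorithms.

## V. Illustrative Examples

Both examples are analytical.

### A. Nonquadratic Costs With One Active Link at a Time

Consider the ten scalar agents of [1, Sec. V-C], with
$$\nabla f_i=(i+0.5\sin t)q_i^3+q_i+i\cos t.$$
That case was simulated in [1] for single integrators and lies outside the theorems there. Assumption 2 holds with $\underline m=1$, and Assumption 4 holds for every $n$.

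Let the agents be fourth-order integrators on a directed ring, with resources satisfying Assumption 3. Over ideal links, Theorem 1 gives exact tracking after a finite time. Suppose instead that the ten links take turns, with one packet delivered instantly every $h$ time units. The links are then $10h$-accurate. For $10h\le\tau_0$, the same controller gives an eventual error of at most $K(10h)^4$.

### B. Sensitivity of an Edgewise Signum Law

Take two scalar agents with $f_i=q_i^2/2$ and $c_i=0$, so that $q^\star=0$. With $D=\mathrm d/\mathrm dt$ and $\mu_i=-q_i$, algorithm (65) of [1] reads
$$(D+\beta)^nq_i=\gamma\operatorname{sgn}\big[(D+\beta)^{n-1}(\mu_i-\mu_j)\big],$$
where $\beta$ and $\gamma$ now denote the gains of [1].

Suppose each received value of $\mu_j$ is too small by $\tau^n$, while its derivatives are received correctly. These links are $\tau$-accurate. At rest with $q_1=q_2$, both signum terms equal one, so $q_1=q_2=\gamma/\beta^n$ is an equilibrium for every $\tau>0$. The error does not vanish as $\tau\to0$. This does not contradict [1], which assumes exact messages. It shows that exactness over ideal links does not by itself imply a bound such as (12).

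## VI. Conclusion

For smooth strongly convex time-varying resource allocation on a fixed strongly connected digraph, one distributed algorithm is exact over ideal links and has error $O(\tau^n)$ when messages are at most $\tau$ old and $\tau$ is small. No deterministic causal algorithm has a better worst-case order. The result uses synchronized clocks and gains chosen from global bounds, and we do not claim that $K$ or $\tau_0$ depends optimally on the network. Sharp network dependence, adaptive gains, and local constraints are left for future work.

## References

[1] Y. Ding, W. Ren, and Z. Meng, "Distributed optimal time-varying resource allocation for networked high-order systems," *IEEE Trans. Autom. Control*, 2024, doi: 10.1109/TAC.2024.3358099.

[2] B. Wang, Q. Fei, and Q. Wu, "Distributed time-varying resource allocation optimization based on finite-time consensus approach," *IEEE Control Syst. Lett.*, vol. 5, no. 2, pp. 599–604, 2021.

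[3] B. Wang, S. Sun, and W. Ren, "Distributed time-varying quadratic optimal resource allocation subject to nonidentical time-varying Hessians with application to multiquadrotor hose transportation," *IEEE Trans. Syst., Man, Cybern. Syst.*, vol. 52, no. 10, pp. 6109–6119, 2022.

[4] Z.-D. Zhou, G. Guo, and R. Zhang, "A fixed-time convergent distributed algorithm for time-varying optimal resource allocation problem," *IEEE Trans. Signal Inf. Process. Netw.*, 2025.

[5] Y. Xu, T. Gong, Z. Ding, and A. Parisio, "Distributed feedback-feedforward algorithms for time-varying resource allocation," arXiv:2408.03912, 2024.

[6] S. Z. Yong and T. Pati, "Distributed proximal parameterized optimization with applications to safe distributed control," arXiv:2612.15790, 2026.

[7] R. Aldana-López, R. Aragüés, and C. Sagüés, "EDCHO: High order exact dynamic consensus," *Automatica*, vol. 131, 2021.

[8] R. Aldana-López, "Abstract homogeneous chains: A Lyapunov framework for high-order sliding modes in multi-agent systems," arXiv:2609.12250, 2026.

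[9] S. Sun, F. Chen, and W. Ren, "Distributed average tracking in weight-unbalanced directed networks," *IEEE Trans. Autom. Control*, vol. 66, pp. 4436–4443, 2021.

[10] M. Zhu and S. Martínez, "Discrete-time dynamic average consensus," *Automatica*, vol. 46, no. 2, pp. 322–329, 2010.

[11] A. Simonetto, A. Koppel, A. Mokhtari, G. Leus, and A. Ribeiro, "Decentralized prediction-correction methods for networked time-varying convex optimization," *IEEE Trans. Autom. Control*, vol. 62, no. 11, pp. 5724–5738, 2017.

[12] N. Bastianello, R. Carli, and A. Simonetto, "Extrapolation-based prediction-correction methods for time-varying convex optimization," *Signal Process.*, vol. 210, 2023.

[13] T. Kamijima, N. Marumo, and A. Takeda, "A simple yet highly accurate prediction-correction algorithm for time-varying optimization," arXiv preprint, 2025.

[14] A. Levant, "Homogeneity approach to high-order sliding mode design," *Automatica*, vol. 41, no. 5, pp. 823–830, 2005.

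[15] A. Levant, "Quasi-continuous high-order sliding-mode controllers," *IEEE Trans. Autom. Control*, vol. 50, no. 11, pp. 1812–1816, 2005.

[16] K. Cai and H. Ishii, "Average consensus on general strongly connected digraphs," *Automatica*, vol. 48, no. 11, pp. 2750–2761, 2012.

[17] J. Zhang, K. You, and K. Cai, "Distributed dual gradient tracking for resource allocation in unbalanced networks," *IEEE Trans. Signal Process.*, vol. 68, pp. 2186–2198, 2020.

[18] C. N. Hadjicostis, N. H. Vaidya, and A. D. Domínguez-García, "Robust distributed average consensus via exchange of running sums," *IEEE Trans. Autom. Control*, vol. 61, no. 6, pp. 1492–1507, 2016.

[19] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Autom. Control*, vol. 45, no. 7, pp. 1279–1289, 2000.

[20] D. Deplano, M. Franceschelli, and A. Giua, "Dynamic min and max consensus and size estimation of anonymous multiagent networks," *IEEE Trans. Autom. Control*, vol. 68, no. 1, 2023.

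[21] A. F. Filippov, *Differential Equations With Discontinuous Righthand Sides*. Dordrecht, The Netherlands: Kluwer, 1988.
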